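\documentclass[10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\hD}{\hat D}
\newcommand{\hE}{\hat E}
\newcommand{\sD}{{\mathsf D}}
\newcommand{\sE}{{\mathsf E}}
\newcommand{\bw}{\langle w|}
\newcommand{\kv}{|v\rangle}
\newcommand{\bW}{\langle W|}
\newcommand{\kV}{|V\rangle}

\begin{document}

\title{A Short Solution of the Discrete-Time\\ Exclusive Queueing Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arita and Yanagisawa \cite{AY} found the stationary state and the phase diagram
of the exclusive queueing process with parallel update, by a reduction to the
totally asymmetric simple exclusion process (TASEP).
We give a short direct proof of their result, for entry probability $0<\alpha<1$,
exit probability $0<\beta\le1$ and hopping probability $0<p\le1$.
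The weight of a configuration is written with two bidiagonal matrices,
one factor in each block of particles or holes being shifted by $p$.
A time step only carries this shift from one end of the block to the other,
which proves stationarity.
The total weight is a sum of nonnegative terms over lattice walks.
Cutting the walks at their returns to the origin gives the critical line and,
where a stationary state exists, the average length and the average number of particles.
No result on the TASEP is used in the proof.
\end{abstract}

\section{Introduction}\label{intro}

Since Erlang's work on telephone traffic \cite{Erlang}, a waiting line has usually
been described by the number of customers in it.
The basic example in discrete time is the M/M/1 queue, with entry probability
$\alpha$ and service probability $\beta$.
For $\alpha<\beta$ it has a geometric stationary distribution,
with ratio $\alpha(1-\beta)/((1-\alpha)\beta)$.

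People standing in a line also take up room, and each must wait for the one ahead to move.
The standard model of such motion is the totally asymmetric simple exclusion process (TASEP).
On a finite chain with open ends its stationary state is a matrix product \cite{DEHP,BE}.
For the parallel update this state was found by Evans, Rajewsky and Speer \cite{ERS},
in terms of a quartic algebra, and by de Gier and Nienhuis \cite{dGN}.
Duchi and Schaeffer \cite{DS} later gave a combinatorial derivation.

The exclusive queueing process combines the two models.
Customers join immediately behind the last one and walk to the server as in the TASEP.
It was solved in continuous time in \cite{A}, and in discrete time with deterministic
hopping in \cite{YTJN}.
Arita and Yanagisawa \cite{AY} solved the parallel update with a general hopping
probability $p$.
They reduce the balance equation, in three cases, to that of the open TASEP,
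and then appeal to the solution in \cite{ERS}.
They obtain the normalization by inverting a block matrix and transforming the algebra.

In this paper we prove their result directly.
For $0<\alpha<1$, $0<\beta\le1$ and $0<p\le1$, it consists of the following statements.
\begin{itemize}
\item[(i)] A stationary state exists exactly in the region \eqref{region}.
\item[(ii)] In that region it is unique and is given by \eqref{state},
 or equivalently by the matrix product \eqref{mpf} in the quartic algebra.
\item[(iii)] In that region the joint generating function of the length and the number
 of particles is \eqref{closed}, the normalization is \eqref{Z}, and the averages are
 \eqref{avL}--\eqref{avNq}. The averages are infinite on the part of the critical line
 which belongs to the region.
\end{itemize}

Several ingredients are taken from earlier work.
The quadratic relation \eqref{alg} and, up to a change of basis, the matrices
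\eqref{matrices} are from \cite{ERS}.
The stationarity proof there also works with blocks: it expands both sides of the
balance equation over the sets of blocks which lose a letter.
Matrices shifted by a scalar are familiar from the sublattice and sequential updates
\cite{H,RSSS}.
Closest to our argument is the paper of Woelki and Schreckenberg \cite{WS}.
They write the weights of the open TASEP as a scalar pair factor times a product in the
quadratic algebra. In their proof for a related model on a ring, they use the
identities \eqref{bulk} and commute $D$ with $D+p$.
Lattice walks for the normalization of the parallel TASEP appear in \cite{BJJK,W}.
What we add is to work throughout with the block form \eqref{F} of the weight.
In this form the bulk, the exit and the moving entrance are handled by one short
calculation, and the normalization is summed with no subtraction.

Section \ref{model} describes the process.
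We prove stationarity and uniqueness in Sect.~\ref{stat}, and sum the weights in
Sect.~\ref{phase}.
The formulas for $p=1$ are read off in Sect.~\ref{p1}, and Sect.~\ref{conc} concludes.
Appendix \ref{quartic} translates our weights into the notation of \cite{AY};
the rest of the proof does not depend on it.

\section{Model}\label{model}

We assume $0<\alpha<1$, $0<\beta\le1$ and $0<p\le1$ throughout, and write
\begin{align}
 q=1-p,\qquad z=\frac p\beta,\qquad a=\frac{\alpha}{p(1-\alpha)}.
\end{align}
A word $\tau=\tau_L\cdots\tau_1$ is a finite sequence of 1s (particles) and 0s (holes),
with the server at its right end.
Its length is $L=|\tau|$, and $N$ is its number of 1s.
The state space $S$ consists of the empty word $\emptyset$ and the words beginning with 1.

We describe one time step from $\sigma\in S$ in two stages.
\begin{itemize}
\item \emph{Motion.} Each adjacent pair 10 becomes 01 with probability $p$,
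 and a final 1 becomes 0 with probability $\beta$.
 These possible moves involve disjoint sites, and they are made independently.
 The result is a word $\rho$ of the same length.
 We denote its probability by $M(\sigma\to\rho)$; this makes sense for every word $\sigma$.
\item \emph{Entry.} With probability $\alpha$ the new state is $1\rho$.
 Otherwise it is $\rho$ with its leading 0s erased.
\end{itemize}
A newcomer is thus placed behind the site which the last particle occupied
\emph{before} the step. This is the parallel update of \cite{AY}.
For instance, the state 1 goes to 10 with probability $\alpha\beta$.

Let $\cT$ be the resulting transition operator on measures on $S$.
A stationary state is a probability distribution $P$ which solves the balance equation
$\cT P=P$.

\section{Stationary state}\label{stat}

We use the following matrices, with rows and columns indexed by $0,1,2,\dots$:
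\begin{align}\label{matrices}
 \hD=\begin{pmatrix} z&z&&\\ &1&1&\\ &&1&\ddots\\ &&&\ddots\end{pmatrix},\quad
 \hE=\begin{pmatrix} p&&&\\ q&1&&\\ &q&1&\\ &&\ddots&\ddots\end{pmatrix},\quad
 \begin{aligned} D&=\hD-p,\\ E&=\hE-p.\end{aligned}
\end{align}
All four have nonnegative entries.
Let $\bw=(1,0,0,\dots)$, and let $\kv$ be its transpose.
Multiplication gives $(\hD-1)(\hE-1)=q$, so that
\begin{align}\label{alg}
 \hD\hE=D+E+p,\qquad \bw E=0,\qquad \hD\kv=z\kv .
\end{align}

A \emph{block} of a word is a maximal string of equal letters.
Let $F(\tau)$ be the product obtained from $\tau$ by replacing its blocks according to
\begin{align}\label{F}
 1^m\mapsto D^{m-1}\hD,\qquad 0^m\mapsto E^{m-1}\hE,
\end{align}
and put $f(\tau)=\bw F(\tau)\kv\ge0$, with $f(\emptyset)=1$.
In other words, we write $D$ for 1 and $E$ for 0, and put \emph{one hat in each block}.
Since $D$ commutes with $\hD$ and $E$ with $\hE$, the position of the hat within
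its block does not matter.

We shall show that $\mu(\tau)=a^{|\tau|}f(\tau)$ solves the balance equation on $S$,
and that the only possible stationary state is
\begin{align}\label{state}
 P(\tau)=\frac1Z\left(\frac{\alpha}{p(1-\alpha)}\right)^{|\tau|}\bw F(\tau)\kv,
 \qquad Z=\sum_{\tau\in S}\mu(\tau).
\end{align}
The proof uses four consequences of \eqref{alg}.
Expanding $\hD\hE$ and $\hE\hD$, and using $\beta z=p$, we find
\begin{align}
 q\hD\hE&=DE, & ED+p\hD\hE&=\hE\hD, \label{bulk}\\
 (1-\beta)\hD\kv&=D\kv, & E\kv+\beta\hD\kv&=\hE\kv. \label{exit}
\end{align}

Consider the motion first.
For any word $\rho$, let $G(\rho)$ be the product with hats on both letters of each
pair 01 and on a final 0, and nowhere else. We claim that
\begin{align}\label{motion}
 \sum_{\sigma\in S}f(\sigma)M(\sigma\to\rho)=\bw G(\rho)\kv .
\end{align}

To see this, write $f(\sigma)$ with the hat at the right end of each block of 1s
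and at the left end of each block of 0s.
The hats then lie on the pairs 10 and on a final 1, that is, exactly on the possible moves.
If we place hats by this last rule on a word beginning with 0, its weight is zero,
because $\bw E=0$.
So we may let $\sigma$ run over all words.

Now attach each probability in $M(\sigma\to\rho)$ to the letters which it concerns.
A move that is not made loses its hats, by the left-hand identities in
\eqref{bulk} and \eqref{exit}.
Hence every unchanged site carries a plain $D$ or $E$, a hop carries $p\hD\hE$,
and an exit carries $\beta\hD\kv$.
The ways of reaching $\rho$ are obtained by deciding, for each pair 01 of $\rho$,
whether it was made by a hop, and for a final 0, whether it was made by an exit.
These choices are free and concern disjoint sites, so the sum factorizes.
Each pair 01 contributes $ED+p\hD\hE=\hE\hD$, and a final 0 contributes
$E\kv+\beta\hD\kv=\hE\kv$.
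This proves \eqref{motion}.

We turn to the entry. For every word $\eta$ we have
\begin{align}\label{key}
 G(1\eta)=D\,G(\eta),\qquad G(01\eta)=\hE\hD\,G(\eta),\qquad \hD\,G(\eta)=F(1\eta).
\end{align}
The first two equalities are the definition of $G$.
The third holds because $\hD\,G(\eta)$ again has one hat in each block,
now at the left end of each block of 1s and at the right end of each block of 0s.
For $1\eta=1100110$, for example, it reads
\[
 (\hD D)(E\hE)(\hD D)(\hE)=(D\hD)(\hE E)(D\hD)(\hE).
\]

The state $1\eta$, of length $L$, is reached from $\rho=\eta$ with an entry,
or from $\rho=1\eta$ or $\rho=01\eta$ without one.
Using \eqref{motion}, \eqref{key} and $\bw\hE=p\bw$, we get
\begin{align}
\begin{split}
 \cT\mu(1\eta)
 &=\bw\left[\alpha a^{L-1}+(1-\alpha)a^LD+(1-\alpha)a^{L+1}\hE\hD\right]G(\eta)\kv\\
 &=a^L\bw\left[(1-\alpha)p+(1-\alpha)D+\alpha\hD\right]G(\eta)\kv\\
 &=a^L\bw\hD\,G(\eta)\kv=\mu(1\eta).
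\end{split}
\end{align}
The empty state is reached from $\rho=\emptyset$ or $\rho=0$ without an entry, so
$\cT\mu(\emptyset)=(1-\alpha)(1+ap)=1$.
Thus $\cT\mu=\mu$.

Uniqueness follows from a standard argument.
The state $\emptyset$ can be reached from every state.
Therefore a nonnegative solution of the balance equation which vanishes at $\emptyset$
vanishes everywhere.
Let $P$ be a stationary state and put $\nu=\min(P,P(\emptyset)\mu)$.
Then $\cT\nu\le\nu$, and equality holds because the two sides have the same finite mass.
So $P-\nu$ and $P(\emptyset)\mu-\nu$ are nonnegative solutions which vanish at
$\emptyset$, and hence $P=P(\emptyset)\mu$.
We conclude that a stationary state exists if and only if $Z<\infty$,
and that it is then given by \eqref{state}.

\section{Phase diagram and average values}\label{phase}

For $\xi,\zeta>0$ let
\begin{align}
 \cZ(\xi,\zeta)=\sum_{\tau\in S}\xi^L\zeta^Nf(\tau),
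\end{align}
so that $Z=\cZ(a,1)$.
We show that, whenever this series converges,
\begin{align}\label{closed}
 \cZ=\frac1{1-\frac p\beta\cY},\qquad
 \cY=\frac{\cX-\xi(1-\zeta)-\sqrt{(\cX-\xi(1-\zeta))^2-4\xi\zeta\cX}}{2(1+p\xi\zeta)},
\end{align}
where $\cX=(1+p\xi)(1+p\xi\zeta)$.
All series below have nonnegative terms.
We rearrange them freely and allow the value $+\infty$,
so that the calculation also decides convergence.

A particle has fugacity $x=\xi\zeta$ and a hole has fugacity $y=\xi$.
As is usual when words are counted by blocks \cite{FS}, we put
\begin{align}
 s=\frac x{1+px},\qquad t=\frac y{1+py}.
\end{align}
Expanding $\hD^{n-1}=(D+p)^{n-1}$ by the binomial theorem gives
\begin{align}
 \sum_{n\ge1}s^n\hD^n
 =\sum_{m\ge1}\left(\frac s{1-ps}\right)^mD^{m-1}\hD
 =\sum_{m\ge1}x^mD^{m-1}\hD ,
\end{align}
and the same holds with $t,y,E$ in place of $s,x,D$.
Thus, once we sum over the length of a block, we may put a hat on \emph{every} letter.
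Applying this to each block of a word, we obtain
\begin{align}\label{walks}
 (1+py)\,\cZ=\sum_{\text{all words }\tau}x^Ny^{L-N}f(\tau)
 =\sum_{n\ge0}\bw(s\hD+t\hE)^n\kv .
\end{align}
The first equality holds because $f(0\tau)=pf(\tau)$ for $\tau\in S$,
while words beginning with 00 have weight zero.

By \eqref{matrices}, the last sum in \eqref{walks} is the total weight of the walks
from 0 to 0 on the nonnegative integers, with the step weights
\[
\begin{array}{l|ccc}
 & \text{up} & \text{level} & \text{down}\\ \hline
 \text{from height } 0 & zs & zs+pt & \\
 \text{from height} \ge1 & s & s+t & qt
\end{array}
\]
Let $u$ be the total weight of the walks from 1 which stop on first reaching 0.
According to the first step,
\begin{align}\label{u}
 u=qt+(s+t)u+su^2 .
\end{align}
Moreover $u$ is the least solution in $[0,\infty]$: by induction on $n$, any solution
bounds the weight of such walks with at most $n$ steps.
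The walks from 0 to their first return have total weight $pt+zs(1+u)$.
Since $1+py=1/(1-pt)$, cutting at the returns gives
\begin{align}\label{geom}
 \cZ=(1-pt)\sum_{k\ge0}\bigl(pt+zs(1+u)\bigr)^k=\sum_{k\ge0}(z\cY)^k,
 \qquad \cY:=\frac{s(1+u)}{1-pt}.
\end{align}
For finite $u$, equation \eqref{u} becomes
\begin{align}\label{Y}
 (1-pt)\cY^2-(1+s-t)\cY+s=0 .
\end{align}
If $\cZ$ is finite, $\cY$ is the smaller root.
Indeed, for $p<1$ the two roots of \eqref{u} have the same sign, so $u$ is the smaller one.
For $p=1$ we have $u=0$, the other root of \eqref{Y} is 1, and $\cY<\beta\le1$.
Multiplying \eqref{Y} by $\cX$ and solving, we arrive at \eqref{closed}.

Now set $\xi=a$ and $\zeta=1$, so that $s=t=\alpha/p$, and write $\gamma=p\cY$.
By \eqref{geom}, $Z$ is finite if and only if $\gamma<\beta$.
We claim that this is the region
\begin{align}\label{region}
\begin{cases}
 \displaystyle \alpha\le\alpha_c=\frac{1-\sqrt{1-p}}2 & \text{for }\beta>1-\sqrt{1-p},\\[3mm]
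 \displaystyle \alpha<\alpha_c=\frac{\beta(p-\beta)}{p-\beta^2} & \text{for }\beta\le1-\sqrt{1-p},
\end{cases}
\end{align}
where for $p=1$ the last fraction is read as $\beta/(1+\beta)$.

For $p=1$ the claim is immediate, since $u=0$ and $\gamma=\alpha/(1-\alpha)$.
Let $p<1$ and put $\beta_c=1-\sqrt q$.
Equation \eqref{u} has a finite nonnegative solution if and only if
$1-2s\ge2s\sqrt q$, that is, $\alpha\le\beta_c/2$.
In that case, by \eqref{Y}, $\gamma$ is the smaller of the two positive roots of
\begin{align}\label{gamma}
 (1-\alpha)\gamma^2-p\gamma+p\alpha=0 .
\end{align}
On $[0,\beta_c]$ this equation says $J(\gamma)=\alpha$, where
\begin{align}
 J(\gamma)=\frac{\gamma(p-\gamma)}{p-\gamma^2},\qquad
 J'(\gamma)=\frac{p\,((1-\gamma)^2-q)}{(p-\gamma^2)^2}.
\end{align}
The function $J$ increases strictly from 0 to $\beta_c/2$ on this interval,
so $\gamma$ is the unique point of the interval with $J(\gamma)=\alpha$.
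Hence $\gamma<\beta$ is automatic if $\beta>\beta_c$,
and is equivalent to $\alpha<J(\beta)$ if $\beta\le\beta_c$.
This proves \eqref{region}.
As observed in \cite{AY}, the two expressions for $\alpha_c$ are the known currents
\cite{ERS,dGN} of the open TASEP in its maximal-current and high-density phases.

In the rest of this section we assume \eqref{region}.
With $R=\sqrt{p(p-4\alpha(1-\alpha))}$ we have
\begin{align}\label{Z}
 \gamma=\frac{p-R}{2(1-\alpha)},\qquad
 Z=\frac{\beta}{\beta-\gamma}=\frac{2(1-\alpha)\beta}{R-p+2(1-\alpha)\beta}.
\end{align}
The averages $\langle N\rangle$ and $\langle L-N\rangle$ are
$x\partial_x\ln\cZ$ and $y\partial_y\ln\cZ$ at $x=y=a$.
Suppose first that $R>0$. At this point $x\,ds/dx=y\,dt/dy=\alpha(1-\alpha)/p$,
and differentiating \eqref{Y} gives
\begin{align}
 d\ln\cZ=\frac{p\,d\cY}{\beta-\gamma},\qquad
 R\,d\cY=(p-\gamma)\,ds+\gamma(1-\gamma)\,dt .
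\end{align}
Since $(1-\alpha)(p-\gamma^2)=p(1-\gamma)$ by \eqref{gamma}, we find
\begin{align}
 \langle L\rangle&=\frac{\alpha p(1-\gamma)}{R(\beta-\gamma)}
 =\frac{\alpha p\,(R-p+2(1-\alpha))}{R\,(R-p+2(1-\alpha)\beta)},\label{avL}\\
 \langle N\rangle&=\frac{\alpha(1-\alpha)(p-\gamma)}{R(\beta-\gamma)}
 =\frac{\alpha(1-\alpha)(p-2\alpha p+R)}{R\,(R-p+2(1-\alpha)\beta)}.\label{avN}
\end{align}
Within \eqref{region}, $R$ vanishes only for $\alpha=\beta_c/2$ and $\beta>\beta_c$.
There $\gamma=\beta_c<p$.
Letting $\alpha$ increase to $\beta_c/2$ and applying monotone convergence to the
unnormalized sums, we see that both averages are infinite, as noted in \cite{AS}.

Finally, let $N_q$ be the number of particles other than one at the server.
Restricting \eqref{walks} to the words ending in 1 forces the last factor to be $s\hD$.
As $s\hD\kv=sz\kv$, this multiplies the total by $sz=\alpha/\beta$.
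So the server is occupied with probability $\alpha/\beta$, and
\begin{align}\label{avNq}
 \langle N_q\rangle=\langle N\rangle-\frac\alpha\beta .
\end{align}

\section{Case $p=1$}\label{p1}

Let $p=1$ and $\alpha<\beta/(1+\beta)$.
Then $E=0$ and $\hE=1$, so a word containing 00 has weight zero.
In any other word, a block $1^m$ acts on $\kv$ as the number $(1-\beta)^{m-1}/\beta^m$.
A nonempty $\tau\in S$ without 00 has $L-N+\tau_1$ such blocks, and therefore
\begin{align}
 P(\tau)=\frac1Z\left(\frac\alpha{1-\alpha}\right)^L
 \frac{(1-\beta)^{2N-L-\tau_1}}{\beta^N},\qquad
 Z=\frac{\beta(1-\alpha)}{\beta-\alpha-\alpha\beta}.
\end{align}
With $R=1-2\alpha$, equations \eqref{avL}--\eqref{avNq} become
\begin{align}
 \langle L\rangle=\frac{\alpha}{\beta-\alpha-\alpha\beta},\quad
 \langle N\rangle=\frac{\alpha(1-\alpha)}{\beta-\alpha-\alpha\beta},\quad
 \langle N_q\rangle=\frac{\alpha^2}{\beta(\beta-\alpha-\alpha\beta)}.
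\end{align}
Since $\cY=\xi\zeta(1+\xi)/(1+\xi\zeta)$, the function $\cZ$ is rational.
Expanding it gives the distributions of \cite{AY}:
\begin{align}
 {\rm Prob}[L=\ell]&=\frac1Z\left(\frac{\alpha}{\beta(1-\alpha)}\right)^\ell &&(\ell\ge0),\\
 {\rm Prob}[N=n]&=\frac1{Z(1-\beta+\alpha\beta)}
 \left(\frac{\alpha(1-\beta+\alpha\beta)}{\beta(1-\alpha)^2}\right)^n &&(n\ge1).
\end{align}

\section{Conclusion}\label{conc}

We have rederived the stationary state, the critical line and the average values
of the exclusive queueing process with parallel update,
for $0<\alpha<1$ and $0<\beta,p\le1$.
Both halves of the proof rest on the rule of one hat per block.
The dynamics moves each hat to the other end of its block, which leaves the weight unchanged.
Summing over the lengths of the blocks puts a hat on every letter,
which turns the normalization into a geometric series with ratio $\gamma/\beta$.
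The two parts of the critical line are the two ways in which this series can fail
to converge: on the curved part the ratio reaches 1,
and beyond the straight part the weight of a single excursion is infinite.

\appendix

\section{Comparison with the quartic algebra}\label{quartic}

In \cite{AY} the stationary state is written as $P(\emptyset)=1/Z$ and
\begin{align}\label{mpf}
 P(\tau)=\frac{a^L}Z\bW\mathsf X_{\tau_L}\cdots\mathsf X_{\tau_1}\kV,
 \qquad \mathsf X_1=\sD,\quad \mathsf X_0=\sE .
\end{align}
Here $\bW\sD\kV=z$, and the matrices and vectors obey the twelve relations in the
left column below, which are those of \cite{ERS} with entry probability 1.
We write $\bar\beta=1-\beta$.
\[
\begin{array}{rl@{\qquad}l}
1.& \sE\sD\sE\sE=q\sE\sD\sE+\sE\sE\sE+p\sE\sE
  & \hD\hE E=q\hD\hE+\hE E\\[2pt]
2.& \sE\sD\sE\sD=\sE\sD\sD+\sE\sE\sD+p\sE\sD
  & \hD\hE\hD=(\hD+E)\hD\\[2pt]
3.& \sD\sD\sE\sE=q(\sD\sD\sE+\sD\sE\sE+p\sD\sE)
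  & DE\hE=q(D+E+p)\hE\\[2pt]
4.& \sD\sD\sE\sD=\sD\sD\sD+q\sD\sE\sD+p\sD\sD
  & D\hE\hD=(D+q\hE)\hD\\[2pt]
5.& \sD\sD\sE\kV=(\bar\beta\sD\sD+q\sD\sE+p\bar\beta\sD)\kV
  & D\hE\kv=(\bar\beta\hD+q\hE)\kv\\[2pt]
6.& \sE\sD\sE\kV=(\bar\beta\sE\sD+\sE\sE+p\sE)\kV
  & \hD\hE\kv=(\bar\beta\hD+\hE)\kv\\[2pt]
7.& \bW\sD\sE\sE=q\bW\sD\sE
  & \bw\hD\hE E=q\bw\hD\hE\\[2pt]
8.& \bW\sD\sE\sD=\bW(\sD\sD+p\sD)
  & \bw\hD\hE\hD=\bw\hD\hD\\[2pt]
9.& \sD\sD\kV=(z-p)\sD\kV
  & D\kv=(z-p)\kv\\[2pt]
10.& \sE\sD\kV=z\sE\kV
  & \hD\kv=z\kv\\[2pt]
11.& \bW\sE\sE=0
  & \bw\hE E=0\\[2pt]
12.& \bW\sE\sD=p\bW\sD
  & \bw\hE\hD=p\bw\hD
\end{array}
\]
We check that these relations have a solution, and that every solution turns
\eqref{mpf} into \eqref{state}.

Take
\[
 \sD=\begin{pmatrix}0&\hD&0\\0&D&0\\0&\hD&0\end{pmatrix},\quad
 \sE=\begin{pmatrix}0&0&\hE\\0&0&\hE\\0&0&E\end{pmatrix},\quad
 \bW=(\bw,0,0),\quad
 \kV=\begin{pmatrix}\kv\\ \kv\\ \kv\end{pmatrix}.
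\]
The additional index remembers the previous symbol, and a letter receives a hat
exactly when it differs from that symbol.
Thus $\bW\mathsf X_{\tau_L}\cdots\mathsf X_{\tau_1}\kV=f(\tau)$,
and in particular $\bW\sD\kV=z$.
In each relation, all terms have the same first symbol and the same last symbol.
It therefore suffices to check the identity which remains when the hats are placed
and the first symbol, if it is a matrix, is removed.
This identity is shown in the right column.
Each one follows by inserting \eqref{alg}, \eqref{bulk}, \eqref{exit},
or the consequence $D\hE=D+q\hE$ of \eqref{alg}.

Now take any solution with $\bW\sD\kV=z$.
Relations 10 and 12 give $\bW\sE\kV=p$.
Relations 6, 11 and 12 then give $p\bW\sD\sE\kV=\bar\beta pz+p^2$.
So the weights of 1 and 10 are determined.
Every other nonempty word in $S$ is of one of three kinds:
it is $1^m$ with $m\ge2$, it begins with 100 or 101, or it begins with $1^m0$ with $m\ge2$.
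Relation 9, relations 7--8 and relations 3--5, respectively, express its weight
through those of shorter nonempty words in $S$.
By induction all solutions give the same weights, namely $f(\tau)$.

\begin{thebibliography}{99}

\bibitem{A}
C. Arita, Queueing process with excluded-volume effect,
Phys. Rev. E \textbf{80}, 051119 (2009).

\bibitem{AS}
C. Arita and A. Schadschneider, Dynamical analysis of the exclusive queueing process,
Phys. Rev. E \textbf{83}, 051128 (2011).

\bibitem{AY}
C. Arita and D. Yanagisawa, Exclusive queueing process with discrete time,
J. Stat. Phys. \textbf{141}, 829 (2010); arXiv:1008.4651.

\bibitem{BE}
R. A. Blythe and M. R. Evans, Nonequilibrium steady states of matrix-product form:
a solver's guide, J. Phys. A \textbf{40}, R333 (2007).

\bibitem{BJJK}
R. A. Blythe, W. Janke, D. A. Johnston and R. Kenna,
Dyck paths, Motzkin paths and traffic jams, J. Stat. Mech. P10007 (2004).

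\bibitem{DEHP}
B. Derrida, M. R. Evans, V. Hakim and V. Pasquier,
Exact solution of a 1D asymmetric exclusion model using a matrix formulation,
J. Phys. A \textbf{26}, 1493 (1993).

\bibitem{DS}
E. Duchi and G. Schaeffer, A combinatorial approach to jumping particles:
the parallel TASEP, Random Struct. Algorithms \textbf{33}, 434 (2008).

\bibitem{Erlang}
A. K. Erlang, The theory of probabilities and telephone conversations,
Nyt Tidsskr. Mat. B \textbf{20}, 33 (1909).

\bibitem{ERS}
M. R. Evans, N. Rajewsky and E. R. Speer,
Exact solution of a cellular automaton for traffic,
J. Stat. Phys. \textbf{95}, 45 (1999).

\bibitem{FS}
P. Flajolet and R. Sedgewick, \emph{Analytic Combinatorics},
Cambridge University Press (2009).

\bibitem{dGN}
J. de Gier and B. Nienhuis, Exact stationary state for an asymmetric exclusion process
with fully parallel dynamics, Phys. Rev. E \textbf{59}, 4899 (1999).

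\bibitem{H}
H. Hinrichsen, Matrix product ground states for exclusion processes with parallel dynamics,
J. Phys. A \textbf{29}, 3659 (1996).

\bibitem{RSSS}
N. Rajewsky, L. Santen, A. Schadschneider and M. Schreckenberg,
The asymmetric exclusion process: comparison of update procedures,
J. Stat. Phys. \textbf{92}, 151 (1998).

\bibitem{W}
M. Woelki, The parallel TASEP, fixed particle number and weighted Motzkin paths,
arXiv:1311.2388 (2013).

\bibitem{WS}
M. Woelki and M. Schreckenberg, Exact matrix-product states for parallel dynamics:
open boundaries and excess mass on the ring,
J. Stat. Mech. P05014 (2009); arXiv:0903.5447.

\bibitem{YTJN}
D. Yanagisawa, A. Tomoeda, R. Jiang and K. Nishinari,
Excluded volume effect in queueing theory, JSIAM Lett. \textbf{2}, 61 (2010).

\end{thebibliography}

\end{document}
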